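\documentclass{llncs}

\usepackage{latexsym,amssymb,amsmath}

\newcommand{\s}[1]{\underline{#1}}
\newcommand{\pref}{\mathrel{\triangleright}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\n}{\mathsf{n}}

\begin{document}
\title{Is every complete literal selection an instance of Ordered resolution
with selection?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We prove that first-order resolution, with deletion of tautologies and
subsumed clauses, remains complete when each clause selects a sign that
occurs in it and is resolved only on the literals of that sign. The sign is
chosen freely, clause by clause, and no order is needed. This method is not
an instance of Ordered resolution with selection.

We then prove two converse theorems, for the restrictions of ground
resolution that depend only on the signs of the literals of a clause and on
the relative order of its atoms. If such a restriction is complete with these
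deletions and selects one literal per clause, then it is an instance of
Ordered resolution with selection, up to reversing the order and exchanging
the signs. If it is complete and closed under removing literals from clauses,
then it is either such an instance or an instance of the new method.
\end{abstract}

\section{Introduction}

The resolution method \cite{robinson65resolution} usually derives a clause
many times, because the literals of its ancestors can be eliminated in any
order. A standard remedy is to {\em select} some literals in each clause and
to resolve on selected literals only. On Horn clauses, the selected literal
can be chosen arbitrarily \cite{nivelle,lynch}, and this extends to sets of
clauses that can be refuted without factoring \cite{bofill}. In general,
however, an arbitrary choice destroys refutational completeness, as the
following well-known example shows.

\begin{example}\label{square}
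The set of clauses
$$P, \s{Q} \qquad\quad \neg P, \s{\neg Q} \qquad\quad
  \s{P}, \neg Q \qquad\quad \s{\neg P}, Q$$
is unsatisfiable, but resolution on the underlined literals yields only
tautologies.
\end{example}

The usual way to preserve completeness is that of {\em Ordered resolution
with selection} \cite{BachmairGanzinger}. In the formulation of
\cite{selecting}, we fix an order on atoms and we select, in each clause,
either a negative literal or all the maximal literals. Up to a renaming of
signs, this condition also accounts for Hyper-resolution
\cite{robinson65automatic} and Semantic resolution \cite{slagle67automatic}.
It has a cost: in the experiments of \cite{selecting}, the two most
successful selection strategies are among those that violate it.

Burel and Dowek \cite{BurelDowek} asked how a method can be shown to lie
outside this framework. Using G\"odel's second incompleteness theorem, they
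separated {\em Polarized resolution modulo} \cite{polar} from the instances
of Ordered resolution with selection whose order is provably stable and total
in Simple type theory. Polarized resolution modulo, like its generalization
in \cite{focusing}, restricts the literals of input clauses only, and it is
complete for some theories and not for others. This leaves two questions. Is
there a literal selection that applies to all clauses, is complete for all
inputs, and is not an instance of Ordered resolution with selection? If so,
can we list all such selections?

We answer the first question positively. In {\em Sign resolution}, each
clause selects either all its positive literals or all its negative literals,
the selected set being non-empty. Giving priority to the same sign in all
clauses yields positive or negative resolution \cite{robinson65automatic}. We
prove that the sign can be chosen independently in each clause, for instance
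by looking at the current state of the search. To our knowledge, this has not
been observed before. We derive it from a more general completeness theorem,
which also covers Ordered resolution with selection and combinations of the
two methods (Theorem~\ref{completeness}).

We answer the second question for two classes of restrictions of ground
resolution. When the selection depends only on the signs of the literals and
on the relative order of the atoms, the answer is the following, up to
reversing the order and exchanging the signs (Corollary~\ref{invariant}).
\begin{itemize}
\item A function that selects one literal per clause is complete if and only
if it is an instance of Ordered resolution with selection.
\item A restriction that is closed under removing literals from clauses is
complete if and only if it is an instance of Ordered resolution with
selection or of Sign resolution.
\end{itemize}
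Without this invariance hypothesis, the same conditions are necessary on an
infinite subset of the atoms, for clauses of any fixed bounded length in the
first case (Theorem~\ref{single}) and for all clauses in the second
(Theorem~\ref{hereditary}).

Throughout, equality is not built in, and completeness means completeness in
the presence of the deletion of tautologies and subsumed clauses. Thus
methods such as Lock resolution \cite{boyer}, which has to keep tautologies,
are outside our scope.

\section{Sign resolution}

\subsection{Marked clauses}

A {\em clause} is a finite multiset of literals. We write $\overline{L}$ for
the complement of the literal $L$. A {\em marked clause} is a clause in which
some literals are {\em selected}. We consider the rules
$$\frac{\s{A}, C \qquad \s{\neg A'}, D}{(C, D)\theta}~\mbox{resolution}
\qquad\qquad
\frac{\s{L}, L', C}{(L, C)\theta}~\mbox{factoring}$$
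where the underlined literals must be selected, the premises are renamed
apart, and $\theta$ is a most general unifier of $A$ and $A'$, or of $L$ and
$L'$. A {\em tautology} is a clause containing two complementary literals. A
clause $C$ {\em subsumes} $D$ if some instance of $C$ is a submultiset of
$D$. Marks play no role in these two notions.

A set $N$ of marked clauses is {\em saturated} if each conclusion of a rule
with premises in $N$ is a tautology or is subsumed by a clause of $N$. A way
of marking clauses is {\em complete} if every saturated set of non-empty
clauses marked in this way is satisfiable. This is the property a prover
needs. A fair derivation that discards tautologies, subsumed new clauses and
strictly subsumed old clauses has a saturated limit, equivalent to its input
\cite{BachmairGanzinger}. Conversely, such a derivation adds nothing to a
saturated input.

\begin{definition}
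In {\em Sign resolution}, the selected literals of each non-empty clause
include all the literals of some sign occurring in this clause.

In {\em Ordered resolution with selection}, we fix an order on atoms that is
stable by substitution and total on ground atoms. The selected literals of
each non-empty clause include a negative literal or all the literals whose
atom is maximal.

A way of marking clauses is an {\em instance} of one of these methods if it
satisfies the corresponding condition.
\end{definition}

Selecting more literals only allows more inferences. This is why we count as
an instance any marking that {\em includes} the required literals.

\begin{example}\label{minority}
In a clause where both signs occur, select the literals of the less frequent
sign, and the negative ones in case of a tie. In the other clauses, select
all the literals. This is an instance of Sign resolution. It gives
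$$\neg R(x,y), \neg R(y,z), \s{R(x,z)} \qquad\qquad
  \s{\neg R(x,z)}, R(x,y), R(y,z)$$
\end{example}

\subsection{Lifting}

By a {\em ground clause} we mean a finite {\em set} of ground literals that
is not a tautology. A marked ground clause is a pair $(C,E)$, where
$E \subseteq C$ is the set of selected literals. A set $N$ of marked ground
clauses is saturated if, whenever $(C,E)$ and $(D,F)$ are in $N$, $L \in E$
and $\overline{L} \in F$, the resolvent
$(C \setminus \{L\}) \cup (D \setminus \{\overline{L}\})$ is a tautology or
contains a clause of $N$.

If $W$ is a set of atoms, we write $N_W$ for the set of clauses of $N$
{\em over} $W$, that is, all of whose atoms are in $W$. Two remarks will be
used repeatedly. If $N$ is saturated, then so is $N_W$. A saturated set
remains saturated if fewer literals are selected.

\begin{lemma}\label{lifting}
Let $N$ be a saturated set of non-empty marked clauses. Consider the
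non-tautological ground instances of its clauses, seen as sets, and let
$\Gamma$ be the set of those that are minimal for inclusion. We can write
each $c \in \Gamma$ as $C\theta$, with $C \in N$, in such a way that $\Gamma$
is saturated when the selected literals of $c$ are the instances of those of
$C$.
\end{lemma}

\begin{proof}
Choose $C$ as short as possible. Then $\theta$ does not identify a selected
literal of $C$ with another literal of $C$. Otherwise, $c$ would be an
instance of a factor of $C$. This factor would not be a tautology, so it
would be subsumed by a clause $C' \in N$ shorter than $C$. Some instance of
$C'$ would be included in $c$, hence equal to $c$ by minimality,
contradicting the choice of $C$.

Therefore, each resolvent $r$ of two clauses of $\Gamma$ is an instance of a
resolvent of the corresponding clauses of $N$. If $r$ is not a tautology, the
latter is not a tautology either, so it is subsumed by a clause of $N$. Hence
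$r$ contains a ground instance of a clause of $N$, and thus a clause of
$\Gamma$. \qed
\end{proof}

\subsection{Preference relations}

\begin{definition}
A {\em preference relation} is a binary relation $\pref$ between ground
literals with distinct atoms. A marked ground clause $(C,E)$ {\em follows}
$\pref$ if $E$ is non-empty and $L \pref M$ for all $L \in E$ and
$M \in C \setminus E$.

A marked clause {\em obeys} $\pref$ if each of its non-tautological ground
instances $c$, seen as a set, contains a set $E$ of instances of selected
literals such that $(c,E)$ follows $\pref$.
\end{definition}

A preference relation need be neither transitive nor antisymmetric. A
non-empty clause in which all the literals are selected obeys every
preference relation.

When $L \pref M$, the clause $\s{L}, M$ can be read as a rule saying that $L$
must be made true when $\overline{M}$ is. This suggests the following
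definition.

\begin{definition}
For a finite set $W$ of ground atoms, let $G_W$ be the directed graph whose
vertices are the literals over $W$, with an edge from $\overline{M}$ to $L$
whenever $L \pref M$. The relation $\pref$ is {\em tame} if every non-empty
finite set $W$ contains an atom $P$ such that
\begin{itemize}
\item[(a)] either one of the literals $P$ and $\neg P$ has no incoming edge
in $G_W$,
\item[(b)] or $G_W$ has no path from $P$ to $\neg P$ and no path from
$\neg P$ to $P$.
\end{itemize}
\end{definition}

\begin{example}\label{signpref}
Let $L \pref M$ when $L$ and $M$ have opposite signs. Each edge joins two
literals of the same sign, so every atom satisfies (b). The clauses of Sign
resolution obey this relation.
\end{example}

\begin{example}\label{orspref}
Given a total order on ground atoms, let $L \pref M$ when $L$ is negative or
its atom is greater than that of $M$. The least atom of $W$, as a positive
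literal, has no incoming edge, so it satisfies (a). The clauses of Ordered
resolution with selection obey this relation: by stability, the greatest
literal of a ground instance is an instance of a maximal literal.
\end{example}

\begin{example}\label{levels}
Divide the ground atoms into totally ordered levels. Let $L \pref M$ when $L$
has a higher level than $M$, or they have the same level and opposite signs,
or $L$ is negative and its atom is alone in its level. Let $P$ be an atom of
lowest level in $W$. If it is alone in its level, it satisfies (a).
Otherwise, each edge entering a literal of this level comes from a literal of
the same level and the same sign, so $P$ satisfies (b). The two previous
examples are the extreme cases of this one.
\end{example}

\subsection{Completeness}

We identify a partial interpretation with the set $\rho$ of the literals it
makes true. Let $N$ be a set of marked ground clauses. The set $N|\rho$ is
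obtained by dropping the clauses that meet $\rho$, and removing from the
others the literals that $\rho$ makes false. The remaining literals keep
their marks. A model of $N|\rho$, completed with $\rho$, is a model of $N$.
We say that $\rho$ is {\em safe} for $N$ if each clause of $N|\rho$ still has
a selected literal.

\begin{lemma}\label{safe}
If $N$ is saturated, its clauses follow $\pref$, and $\rho$ is safe for $N$,
then $N|\rho$ is saturated and its clauses follow $\pref$.
\end{lemma}

\begin{proof}
The second claim is immediate. A resolvent $r'$ of two clauses of $N|\rho$ is
obtained from the resolvent $r$ of the original clauses by removing the
literals that $\rho$ makes false, and $r$ does not meet $\rho$. If $r$
contains two complementary literals, neither is in $\rho$, so neither is
removed and $r'$ is a tautology. Otherwise, $r$ contains a clause of $N$.
This clause does not meet $\rho$, and what remains of it in $N|\rho$ is
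included in $r'$. \qed
\end{proof}

\begin{proposition}\label{ground}
If $\pref$ is tame, then every saturated set $N$ of marked ground clauses
that follow $\pref$ is satisfiable.
\end{proposition}

\begin{proof}
By compactness, and as each $N_W$ is saturated, we may assume that $N$ is a
set of clauses over a finite set $W$. We proceed by induction on the size of
$W$. If $W$ is empty, so is $N$, because the empty clause does not follow
$\pref$. Otherwise, by Lemma~\ref{safe} and the induction hypothesis, it is
sufficient to find a non-empty safe partial interpretation over $W$. Let $P$
be an atom given by the definition of tameness.

\medskip\noindent{\em Case (a).}
Let $L \in \{P, \neg P\}$ have no incoming edge. Then, in a clause of $N$
where $L$ is selected, all the literals are selected. Hence, if the unit
clause $\{L\}$ is not in $N$, then $\{\overline{L}\}$ is safe.

If $\{L\}$ is in $N$, consider a clause $C$ where $\overline{L}$ is selected.
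By saturation, $C \setminus \{\overline{L}\}$ contains a clause of $N$, in
which $\overline{L}$ does not occur. So we can remove all the clauses where
$\overline{L}$ is selected: the set remains saturated and keeps the same
models. After this, $\{L\}$ is safe.

\medskip\noindent{\em Case (b).}
By the induction hypothesis, $N_{W \setminus \{P\}}$ has a model $\alpha$,
defined on $W \setminus \{P\}$. Suppose that $\alpha \cup \{P\}$ falsifies a
clause where $\neg P$ is selected, and that $\alpha \cup \{\neg P\}$
falsifies a clause where $P$ is selected. The resolvent of these clauses is
false in $\alpha$. By saturation, it contains a clause of
$N_{W \setminus \{P\}}$, which is impossible. So there is a literal
$L \in \{P, \neg P\}$ such that, for $\beta = \alpha \cup \{L\}$,
\begin{equation}\label{unselected}
\mbox{each clause of $N$ false in $\beta$ contains $\overline{L}$ as an
unselected literal.}
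\end{equation}
Let $R$ be the set of the literals reachable from $L$ in $G_W$, including
$L$, and let
$$\rho = \{M \in \beta \mid \overline{M} \notin R\}$$
By (b), $\overline{L} \notin R$. Thus $L \in \rho$ and $\rho$ is non-empty.

Assume that $\rho$ is not safe. Then some $(C,E) \in N$ does not meet $\rho$
and has all its selected literals false in $\rho$. These literals are false
in $\beta$ and, by the definition of $\rho$, none of them is in $R$.

We claim that there is a literal $M \in C \setminus E$ such that
$\overline{M} \in R$. If $C$ is false in $\beta$, we take $M = \overline{L}$,
by (\ref{unselected}). Otherwise, we take a literal $M \in C$ that is true in
$\beta$. It is not in $E$, and $\overline{M} \in R$ because $M \notin \rho$.

Now let $L' \in E$. As $L' \pref M$, there is an edge from $\overline{M}$ to
$L'$. Hence $L' \in R$, a contradiction. \qed
\end{proof}

Case (a) is a step of the usual model construction \cite{BachmairGanzinger},
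which decides the least atom first. Case (b) goes the other way. It solves
the problem without $P$, uses this solution to decide $P$ and some other
atoms, and then solves what is left again.

\begin{theorem}\label{completeness}
If $\pref$ is tame, then every saturated set of non-empty marked clauses that
obey $\pref$ is satisfiable. In particular, Sign resolution is complete.
\end{theorem}

\begin{proof}
Take the set $\Gamma$ of Lemma~\ref{lifting}, and select fewer literals, so
that its clauses follow $\pref$. It is still saturated, so it has a model by
Proposition~\ref{ground}. Each ground instance of a clause of the original
set is a tautology or contains a clause of $\Gamma$, so this is a Herbrand
model of the original set. The second claim follows by
Example~\ref{signpref}. \qed
\end{proof}

Safe interpretations are akin to the unfounded sets of logic programming
\cite{unfounded}. Condition (b) is akin to the absence of odd cycles in the
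dependency graph of a logic program, whose role in the existence of fixpoints
is studied in \cite{tiebreaking}. As in that setting, a cycle gives a
counterexample, provided that the relation treats the two signs alike.

\begin{proposition}
Assume that $L \pref M$ implies $\overline{L} \pref \overline{M}$. Then the
conclusion of Proposition~\ref{ground} holds if and only if $\pref$ is tame.
\end{proposition}

\begin{proof}
If $\pref$ is not tame, some $G_W$ has a path from a literal to its
complement. Take a shortest one, $L_0, \ldots, L_k = \overline{L_0}$. The
atoms of $L_1, \ldots, L_k$ are distinct. The clauses
$\overline{L_{i-1}}, \s{L_i}$ and $L_{i-1}, \s{\overline{L_i}}$, for
$1 \leq i \leq k$, follow $\pref$, and all their resolvents are tautologies.
They are unsatisfiable, as they make $L_0$ equivalent to $\overline{L_0}$.
\qed
\end{proof}

\section{Comparing Sign resolution with Polarized resolution modulo}

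In Polarized resolution modulo, the clauses of a theory $T$ are never
resolved together, and they are resolved with the other clauses on their
selected literal only. We allow several selected literals, as in
\cite{focusing}, which amounts to taking one copy of the clause for each of
them. This combination of restrictions can be incomplete for a consistent
theory \cite{BurelDowek}. Theorem~\ref{completeness} gives a sufficient
condition for its completeness.

\begin{corollary}\label{prm}
Let $T$ be a saturated set of non-empty marked clauses that obey a tame
relation, and let $U$ be a set of clauses such that $T \cup U$ is
unsatisfiable. Select all the literals in the clauses of $U$ and in the
derived clauses. Then the empty clause can be derived without any inference
all of whose premises are in $T$.
\end{corollary}

\begin{proof}
Let $U'$ be the closure of $U$ under the allowed inferences. The set
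$T \cup U'$ is saturated and its non-empty clauses obey the relation. By
Theorem~\ref{completeness}, it contains the empty clause. \qed
\end{proof}

For a finite theory marked as in Sign resolution, the hypothesis is decidable
and involves no order. It should be compared with two known criteria for cut
elimination in deduction modulo: the left-hand sides of the positive and of
the negative rules are disjoint \cite{dowek:theory}, or the rewrite system is
positive \cite{DowekWerner}. Corollary~\ref{prm} allows an atom to be selected
with both signs, and the resulting resolvents need not be tautologies.

\section{Comparing Sign resolution with Ordered resolution with selection}

\subsection{Separation of the two methods}

A {\em renaming} exchanges the roles of $P$ and $\neg P$ for some of the
atoms $P$.

\begin{proposition}\label{notinstance}
On the ground clauses over five or more atoms, the selection of
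Example~\ref{minority} is not an instance of Ordered resolution with
selection, for any order and any renaming.
\end{proposition}

\begin{proof}
There are three atoms $P \prec Q \prec R$ that are either all renamed or all
left unchanged. If they are unchanged, the clause $\s{P}, \neg Q, \neg R$
selects neither a negative literal nor its greatest literal. If they are
renamed, the same holds, after renaming, for the clause $\s{\neg P}, Q, R$.
\qed
\end{proof}

The two methods can also be separated by finite failure, which is the
criterion used in \cite{BurelDowek}. Let $a$, $b$ and $0$ be constants, and
let $T$ be the set
$$\begin{array}{l@{\qquad\quad}l}
\neg P(a,s(x),y),\ \s{P(a,x,s(y))} & P(b,s(x),y),\ \s{\neg P(b,x,s(y))}\\[1mm]
\neg P(a,x,s(y)),\ \s{P(a,s(x),y)} & P(b,x,s(y)),\ \s{\neg P(b,s(x),y)}\\[1mm]
\s{P(a,s(x),0)},\ \s{P(a,0,s(x))} &
\s{\neg P(b,s(x),0)},\ \s{\neg P(b,0,s(x))}
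\end{array}$$
These clauses are marked as in Sign resolution, and no rule applies to them.

\begin{proposition}
Ordered resolution with selection does not terminate on $T$, whatever the
order and the selection, and whether or not $P$ and $\neg P$ are exchanged.
\end{proposition}

\begin{proof}
Exchanging $P$ and $\neg P$ has the same effect on $T$ as exchanging $a$ and
$b$, so we may ignore it. Call {\em numerals} the terms $s^i(0)$. The set $T$
has a Herbrand model $I_1$, whose true atoms are the $P(a,t,u)$ where $t$ is
a numeral, and a Herbrand model $I_2$, whose true atoms are the $P(a,t,u)$
where $u$ is a numeral.

If the method terminates, it yields a finite saturated set $N$ of
consequences of $T$, such that each clause of $T$ is subsumed by a clause of
$N$. Let $d$ bound the depth of the terms in $N$, let
$$W = \{P(a,s^i(0),s^j(0)) \mid i + j = 2d+1\}$$
and let $A = P(a,s^i(0),s^j(0))$ be the least atom of $W$. Let $\Gamma$ be
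given by Lemma~\ref{lifting}. The ground instances of $T$ over $W$ entail all
the atoms of $W$, hence so does $\Gamma_W$.

In each clause of $\Gamma_W$, keep only one selected literal, which is
negative or is the greatest one. If the unit clause $\{A\}$ were not in
$\Gamma_W$, the literal $A$ would be selected in no clause. Then
$\Gamma_W$, together with the unit clause $\s{\neg A}$, would be saturated,
hence satisfiable by Proposition~\ref{ground} and Example~\ref{orspref}. This
is impossible, so $\{A\}$ is an instance of a clause $C \in N$.

If $i > d$, each literal of $C$ is positive and has a second argument of the
form $s^m(x)$. Substituting $a$ for all the variables makes $C$ false in
$I_1$. Otherwise $j > d$, and $C$ is false in $I_2$ in the same way. In both
cases $C$ is not a consequence of $T$, a contradiction. \qed
\end{proof}

\subsection{Disciplines}

We now ask whether there are other complete selections. From now on, all
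clauses are ground and the set of atoms is infinite.

\begin{definition}
A {\em discipline} is a set of marked ground clauses, each with at least one
selected literal, in which every non-empty ground clause occurs with at least
one marking. It is
\begin{itemize}
\item {\em complete} if all its saturated subsets are satisfiable,
\item a {\em single-literal function} if each clause has exactly one marking,
and this marking selects exactly one literal,
\item {\em hereditary} if removing literals from one of its elements gives
another of its elements, whenever a selected literal remains.
\end{itemize}
\end{definition}

The clauses that follow a given preference relation form a hereditary
discipline. A single-literal function need not be hereditary.

Given a total order on a set of atoms, we consider four {\em variants} of
Ordered resolution with selection. They differ by two {\em symmetries}:
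reversing the order and exchanging the signs of all literals. The four
variants are listed in the table below.

The {\em word} of a clause is the sequence of the signs of its literals, $\p$
or $\n$, by increasing order of the atoms. A selected literal and an
unselected literal of the same clause form a word of length two with one
underlined letter. We call it a {\em kind} and say that it {\em occurs} in
the clause. There are eight kinds. A kind is {\em pure} if its two signs are
equal. We group the kinds in four pairs, each containing one pure kind.
$$\begin{array}{c@{\qquad}l@{\qquad}l}
i & \mbox{in variant $i$, the selected literals include} & O_i\\[1mm]
\hline\\[-3mm]
1 & \mbox{a negative literal or the greatest literal} & \{\s{\p}\p,\ \s{\p}\n\}\\[1mm]
2 & \mbox{a negative literal or the least literal} & \{\p\s{\p},\ \n\s{\p}\}\\[1mm]
3 & \mbox{a positive literal or the greatest literal} & \{\s{\n}\n,\ \s{\n}\p\}\\[1mm]
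4 & \mbox{a positive literal or the least literal} & \{\n\s{\n},\ \p\s{\n}\}
\end{array}$$

\begin{lemma}\label{kinds}
Consider a marked clause with at least one selected literal. If no kind of
$O_i$ occurs in it, then it satisfies the condition of variant $i$. If no
pure kind occurs in it, then it satisfies the condition of Sign resolution.
\end{lemma}

\begin{proof}
By symmetry, take $i = 1$. If no negative literal is selected, then a
positive one is. If, moreover, the greatest literal is not selected, these
two literals form a kind of $O_1$. If no pure kind occurs, then all the
literals with the same sign as a selected literal are selected. \qed
\end{proof}

\subsection{Eight saturated unsatisfiable sets}

Figure~\ref{sets} defines eight sets of marked clauses over atoms
$1 \prec 2 \prec \cdots$. Clauses are written without commas, and $\bar{1}$
stands for $\neg 1$. Each set consists of the clauses to the left of the
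vertical line and, when there is one, of an {\em extra clause}, in which all
the literals are selected. Each row collects the clauses, other than the
extra one, in which a given atom is selected. Their resolvents are shown to
the right of the line, where $\top$ stands for a tautology. In $N_7$, the
literal $\ell$ is either $2$ or $\bar{2}$, and $m$ is either $3$ or
$\bar{3}$.

\begin{figure}[t]
\noindent\framebox{\parbox{0.97\textwidth}{
\renewcommand{\arraystretch}{1.25}
\setlength{\arraycolsep}{4pt}
$$\begin{array}[t]{ll|l}
\multicolumn{3}{c}{N_1}\\ \hline
\s{1}\bar{2},\ \s{1}\bar{3} & \s{\bar{1}}2 & \top,\ 2\bar{3}\\
1\s{2} & \s{\bar{2}}3 & 13\\
1\s{3} & 2\s{\bar{3}} & 12\\
\multicolumn{3}{l}{\mbox{extra: } \bar{2}\bar{3}}
\end{array}
\qquad
\begin{array}[t]{ll|l}
\multicolumn{3}{c}{N_2}\\ \hline
\s{1}\bar{2} & \s{\bar{1}}2 & \top\\
1\s{2} & \bar{1}\s{\bar{2}} & \top
\end{array}
\qquad
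\begin{array}[t]{ll|l}
\multicolumn{3}{c}{N_3}\\ \hline
\s{1}3 & \s{\bar{1}}2 & 23\\
1\s{2} & \s{\bar{2}}3 & 13\\
2\s{3} & 1\s{\bar{3}} & 12\\
\multicolumn{3}{l}{\mbox{extra: } \bar{1}\bar{2}\bar{3}}
\end{array}
\qquad
\begin{array}[t]{ll|l}
\multicolumn{3}{c}{N_4}\\ \hline
\s{1}\bar{5} & \s{\bar{1}}\bar{4} & \bar{4}\bar{5}\\
1\s{2} & \s{\bar{2}}\bar{3} & 1\bar{3}\\
\s{3}\bar{5} & 1\s{\bar{3}} & 1\bar{5}\\
2\s{4} & \s{\bar{4}}\bar{5} & 2\bar{5}\\
1\s{5} & 2\s{\bar{5}} & 12\\
\multicolumn{3}{l}{\mbox{extra: } \bar{1}\bar{2}345}
\end{array}$$
$$\begin{array}[t]{ll|l}
\multicolumn{3}{c}{N_5}\\ \hline
\s{1}5 & \s{\bar{1}}2 & 25\\
\s{2}5 & \s{\bar{2}}4 & 45\\
2\s{3} & \s{\bar{3}}4 & 24\\
2\s{4} & \bar{1}\s{\bar{4}} & \bar{1}2\\
4\s{5} & \bar{3}\s{\bar{5}} & \bar{3}4\\
\multicolumn{3}{l}{\mbox{extra: } 1\bar{2}3\bar{4}\bar{5}}
\end{array}
\qquad
\begin{array}[t]{ll|l}
\multicolumn{3}{c}{N_6}\\ \hline
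\s{1}3 & \s{\bar{1}}\bar{3} & \top\\
1\s{2} & \bar{1}\s{\bar{2}} & \top\\
2\s{3} & \bar{2}\s{\bar{3}} & \top
\end{array}
\qquad
\begin{array}[t]{ll|l}
\multicolumn{3}{c}{N_7}\\ \hline
\s{1}\ell & \s{\bar{1}}m & \ell m\\
\bar{1}\s{\ell} & 1\s{\bar{\ell}} & \top\\
\ell\s{m} & \bar{\ell}\s{\bar{m}} & \top
\end{array}
\qquad
\begin{array}[t]{ll|l}
\multicolumn{3}{c}{N_8}\\ \hline
\s{1}4 & \s{\bar{1}}2 & 24\\
1\s{2} & \s{\bar{2}}\bar{3} & 1\bar{3}\\
\s{3}4 & 1\s{\bar{3}} & 14\\
2\s{4} & 1\s{\bar{4}} & 12\\
\multicolumn{3}{l}{\mbox{extra: } \bar{1}\bar{2}3\bar{4}}
\end{array}$$
}}
\caption{Eight saturated unsatisfiable sets\label{sets}}
\end{figure}

\begin{lemma}\label{eight}
Each set $N_i$ is unsatisfiable, and each resolvent of two of its clauses is
a tautology or a clause of $N_i$. Except in $N_1$, all the resolvents of the
extra clause are tautologies.
\end{lemma}

\begin{proof}
The resolvents that do not involve the extra clause are displayed in the
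figure. In $N_1$, the extra clause gives $1\bar{3}$ and $1\bar{2}$, which
belong to $N_1$. The clauses $12$, $\bar{1}2$ and $\bar{2}3$ entail $2$ and
$3$, contradicting the extra clause.

The set $N_2$ is that of Example~\ref{square}. The set $N_6$ says that three
atoms have pairwise distinct truth values. In $N_7$, the second row and the
clause $1\ell$ entail $1$ and $\ell$. Then $\bar{1}m$ entails $m$,
contradicting $\bar{\ell}\bar{m}$.

In $N_3$, $N_4$, $N_5$ and $N_8$, one clause of each row consists of the
complements of two literals of the extra clause. These are the only clauses
that can be resolved with the extra clause, and the resolvents are
tautologies. The other clauses of the rows form a cycle of implications
through the literals of the extra clause:
$$\begin{array}{l@{\qquad}l}
N_3\!:\ \bar{1} \to \bar{3} \to \bar{2} \to \bar{1} &
N_4\!:\ \bar{1} \to 5 \to 3 \to \bar{2} \to 4 \to \bar{1}\\[1mm]
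N_8\!:\ \bar{1} \to \bar{4} \to 3 \to \bar{2} \to \bar{1} &
N_5\!:\ 1 \to \bar{4} \to \bar{2} \to 3 \to \bar{5} \to 1
\end{array}$$
A model would make one of these literals true, hence all of them, and it
would falsify one clause of each row. \qed
\end{proof}

\subsection{Hereditary disciplines}

In the next two theorems, a sequence of distinct atoms is ordered by its
indices. We use Ramsey's theorem \cite{ramsey}: if the $k$-element subsets of
an infinite set are colored with finitely many colors, then some infinite
subset has all its $k$-element subsets of the same color.

\begin{theorem}\label{hereditary}
Let $\cal D$ be a complete hereditary discipline. Every infinite sequence of
distinct atoms has an infinite subsequence $H$ such that, on the clauses over
$H$, $\cal D$ is an instance of Sign resolution or of one of the four
variants of Ordered resolution with selection.
\end{theorem}

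\begin{proof}
Color each pair of atoms with the set of the kinds of the two-literal
elements of $\cal D$ over this pair that have exactly one selected literal.
Let $H$ be an infinite homogeneous subsequence and $K$ its color. As $\cal D$
is hereditary, every kind that occurs in an element of $\cal D$ over $H$ is
in $K$. By Lemma~\ref{kinds}, we are done if $K$ is disjoint from some $O_i$
or contains no pure kind.

Otherwise, pick an element of $K$ in each $O_i$, the pure one whenever
possible. The set $J$ of the indices for which the pure kind is picked is
non-empty, and it determines the four kinds. The symmetries preserve purity
and act on the indices as the permutations $(1\,2)(3\,4)$ and $(1\,3)(2\,4)$.
Thus, up to symmetry, we are in one of six cases.
$$\begin{array}{l@{\qquad}c@{\quad}c@{\quad}c@{\quad}c@{\qquad}c}
J & O_1 & O_2 & O_3 & O_4 & \mbox{set}\\[1mm]
\hline\\[-3mm]
\{2\}       & \s{\p}\n & \p\s{\p} & \s{\n}\p & \p\s{\n} & N_1\\[1mm]
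\{2,4\}     & \s{\p}\n & \p\s{\p} & \s{\n}\p & \n\s{\n} & N_2\\[1mm]
\{1,2\}     & \s{\p}\p & \p\s{\p} & \s{\n}\p & \p\s{\n} & N_3\\[1mm]
\{2,3\}     & \s{\p}\n & \p\s{\p} & \s{\n}\n & \p\s{\n} & N_4\\[1mm]
\{1,2,4\}   & \s{\p}\p & \p\s{\p} & \s{\n}\p & \n\s{\n} & N_5\\[1mm]
\{1,2,3,4\} & \s{\p}\p & \p\s{\p} & \s{\n}\n & \n\s{\n} & N_6
\end{array}$$
In each case, all the clauses of the indicated set, except the extra one, are
of one of the four kinds. So they belong to $\cal D$ when the atoms are taken
in $H$. Give the extra clause any marking allowed by $\cal D$. By
Lemma~\ref{eight}, we obtain a saturated unsatisfiable subset of $\cal D$, a
contradiction. \qed
\end{proof}

Passing to a subsequence cannot be avoided. With two infinite levels, the
relation of Example~\ref{levels} defines a complete hereditary discipline. It
is not an instance of Sign resolution, as it may select just one literal of a
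positive clause of length two. It is not an instance of Ordered resolution
with selection, by Proposition~\ref{notinstance}.

\subsection{Single-literal functions}

When a discipline is not hereditary, a kind may occur in long clauses only.
To use such a kind, we lengthen some clauses of Figure~\ref{sets} with false
literals. A lengthened clause subsumes fewer clauses, so we have to make sure
that saturation is preserved.

\begin{theorem}\label{single}
Let $\sigma$ be a complete single-literal function and $k \geq 2$. Every
infinite sequence of distinct atoms has an infinite subsequence $H$ such
that, on the clauses over $H$ with at most $k$ literals, $\sigma$ is an
instance of one of the four variants of Ordered resolution with selection.
\end{theorem}

\begin{proof}
By Ramsey's theorem, applied once for each length up to $k$, there is an
infinite subsequence $H$ such that, in a clause over $H$ with at most $k$
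literals, the position of the selected literal depends only on the word of
the clause. Let $K$ be the set of the kinds that occur in these clauses. Let
$B \subseteq K$ be the set of the kinds of the two-literal clauses: it
contains exactly one marking of each of the words $\p\p$, $\p\n$, $\n\p$ and
$\n\n$. By Lemma~\ref{kinds}, it is sufficient to derive a contradiction from
the assumption that $K$ meets each $O_i$. This assumption is preserved by the
symmetries.

\medskip\noindent{\em Normalizing $B$.}
Reversing the order if needed, we may assume $\p\s{\p} \in B$. Suppose that
$\s{\p}\n \in B$. If $\s{\n}\n \in B$, we apply both symmetries. If
$\n\s{\n}$ and $\n\s{\p}$ are in $B$, we exchange the signs. The remaining
case, where $\n\s{\n}$ and $\s{\n}\p$ are in $B$, is impossible, because
$\sigma$ would contain a copy of $N_2$. Thus we may assume that $B$ contains
both $\p\s{\p}$ and $\p\s{\n}$.

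\medskip\noindent{\em Choosing a set.}
As $K$ meets $O_1$, it contains $\s{\p}\n$ or $\s{\p}\p$. We choose a set $N$
according to the following table.
$$\begin{array}{c@{\qquad}c@{\qquad}c}
\mbox{other kinds of $B$} & \mbox{if $\s{\p}\n \in K$} &
\mbox{if $\s{\p}\p \in K$}\\[1mm]
\hline\\[-3mm]
\n\s{\n},\ \n\s{\p} & N_7 & N_7\\[1mm]
\n\s{\n},\ \s{\n}\p & N_2 & N_5\\[1mm]
\s{\n}\n,\ \n\s{\p} & N_4 & \mbox{$N_2$ with the order reversed}\\[1mm]
\s{\n}\n,\ \s{\n}\p & N_4 & N_8
\end{array}$$
In $N_7$, we choose the signs of $\ell$ and $m$ so that the kinds of
$\s{1}\ell$ and $\s{\bar{1}}m$ are in $K$. This is possible because $K$ meets
$O_1$ and $O_3$. In all cases, the kind of each clause of $N$, other than the
extra one, is in $K$. Call such a clause {\em special} if its kind is not in
$B$. We have the following property.
\begin{itemize}
\item[$(*)$] If a resolvent of two clauses of $N$ is a special clause, then
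one of the premises has the same kind and the same greatest atom as this
clause.
\end{itemize}
Indeed, in $N_2$ all the resolvents are tautologies. In $N_7$, the only other
resolvent is $\ell m$, which is not special. In $N_4$, $N_5$ and $N_8$, the
only special resolvents are $\s{1}\bar{5}$, $\s{2}5$ and $\s{1}4$
respectively, and they are obtained from $\s{3}\bar{5}$, $\s{1}5$ and
$\s{3}4$.

\medskip\noindent{\em Lengthening the special clauses.}
For each kind $\kappa \in K \setminus B$, fix a word $u\,x\,v\,y\,w$ of length
at most $k$ in which, for the marking given by $\sigma$, the letters $x$ and
$y$ form the kind $\kappa$. Take the atoms of $N$ in $H$, far enough from
each other and from the beginning of $H$. For each such $\kappa$ and each
atom $j > 1$ of $N$, choose a set $D_{\kappa,j}$ of literals over $H$,
consisting of
\begin{itemize}
\item literals spelling $u$, below the atom $1$,
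\item literals spelling $v$, between the atoms $j-1$ and $j$,
\item literals spelling $w$, above all the atoms of $N$.
\end{itemize}
We choose these sets over pairwise disjoint sets of atoms.

Replace each special clause $C$, of kind $\kappa$ and greatest atom $j$, by
$C \cup D_{\kappa,j}$. This clause has the word $u\,x\,v\,y\,w$, so $\sigma$
selects in it the literal that was selected in $C$. Add the unit clause
$\{\overline{L}\}$ for each literal $L$ of each $D_{\kappa,j}$. Call $N'$ the
resulting set, marked by $\sigma$. It entails $N$, so it is unsatisfiable.

The added unit clauses take part in no inference, as the complement of their
literal is never selected. So each resolvent $r'$ in $N'$ contains the
corresponding resolvent $r$ in $N$, together with the literals added to the
premises. If $r$ is a tautology, so is $r'$. If $r$ is a clause of $N$ that
is not special, it is a clause of $N'$ included in $r'$. If $r$ is special,
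its lengthened version is included in $r'$, by $(*)$. Thus $N'$ is saturated,
contradicting the completeness of $\sigma$. \qed
\end{proof}

\subsection{Invariant disciplines}

Assume now that the infinite set of atoms is totally ordered. A discipline is
{\em invariant} if the markings it allows for a clause, seen as sets of
positions, depend only on the word of this clause.

\begin{corollary}\label{invariant}
An invariant single-literal function is complete if and only if it is an
instance of one of the four variants of Ordered resolution with selection.

An invariant hereditary discipline is complete if and only if it is an
instance of one of these four variants or of Sign resolution.
\end{corollary}

\begin{proof}
The conditions are sufficient by Proposition~\ref{ground},
Examples~\ref{signpref} and~\ref{orspref}, and symmetry. Conversely, an
infinite totally ordered set contains a strictly monotone sequence. Its
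indices order it by the given order or by the reverse one, and each of its
infinite subsequences carries clauses of every word. So, by invariance, the
conclusions of Theorems~\ref{hereditary} and~\ref{single} extend from $H$ to
all atoms. In the case of Theorem~\ref{single}, one of the four variants is
obtained for infinitely many $k$, hence for clauses of all lengths. \qed
\end{proof}

\section{Conclusion}

Ordered resolution with selection is not the only way to restrict the
literals of all clauses while keeping completeness for all inputs. Sign
resolution is another one, and it uses neither an order nor a global choice
of polarity. Its completeness rests on an induction over finite sets of
clauses, so its separation from Ordered resolution with selection, unlike
that of \cite{BurelDowek}, does not come from logical strength. Among
invariant disciplines, an order is unavoidable if a single literal is to be
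selected, and Sign resolution is the only hereditary alternative.

We have not classified the disciplines that select several literals without
being hereditary. We also leave open whether Sign resolution extends to
superposition, and whether it admits a redundancy criterion as general as
that of \cite{BachmairGanzinger}.

\end{document}
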